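# Inattention or Persistent Tastes? Sharp Identification Rates for Social Assistance Takeup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent nonparticipation in a benefit program may reflect inattention or slowly changing tastes. I determine how well a $T$-period panel separates the two when attention and choice are arbitrary functions of a hidden stationary Markov state of arbitrary dimension. The benefit need take only two values, and no completeness condition is imposed. With unrestricted latent dynamics, the share of households lost to inattention is not identified even by an infinite panel. The worst-case width of its identified set has exact order $T^{-1}$ if the latent state is nonnegatively autocorrelated, $T^{-2}$ if it is time reversible, and $T^{-4}$ if it is both. The same upper bounds hold for takeup under attention and choice interventions. In the last class, a model with sufficiently rich covariate variation that fits four periods determines these counterfactuals for every model that fits.

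## 1 Introduction

When an eligible household stays out of a benefit program month after month, is it failing to look, or does it keep saying no? In the WIC data of Wang and Ahn (2025), about 96% of last month's participants continue, while 4% of nonparticipants enter. Two accounts can produce such a gap.

- *Inattention.* Enrollment keeps the program on a household's mind, and households outside it seldom consider joining.
- *Persistent tastes.* Need, stigma and time costs change slowly, so the households that enrolled last month are the ones that want to enroll this month.

Wang and Ahn separate attention from choice by treating participants as attentive and recertification as equally burdensome to signup. They allow one permanent scalar random effect, rule out other serial dependence in the shocks, and identify the coefficients of two linear indices up to scale. Their policy conclusions come from a normal specification. This leaves open whether the data reveal how much nonparticipation is due to inattention once functional forms are dropped and tastes can drift.

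I answer that question while keeping their behavioral assumptions. Attention and choice may depend in any way on a hidden stationary Markov state. Raising the benefit from one given level to another must raise every household's entry and continuation probabilities, by amounts bounded away from zero. The answer then depends on two properties of the hidden state. Theorem 3.1 gives the exact order of the worst-case width of the identified set:

| | Autocorrelation unrestricted | Autocorrelation nonnegative |
|---|---|---|
| **Reversibility not assumed** | $1$ | $T^{-1}$ |
| **Time reversible** | $T^{-2}$ | $T^{-4}$ |

The familiar specification with permanent effects, positive Gaussian AR(1) components and transitory shocks has both properties. In that class, if households' benefit responses differ by a factor of at most three, eleven months of population data leave an interval shorter than 0.7 percentage points.

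The difficulty is that choices are revealed only by participants, who are selected on their past tastes. Differencing in the benefit provides a known way to reweight households, but each difference takes a month, during which tastes move. I show that a Chebyshev combination of repeated differences cancels both the reweighting and the elapsed time. Under reversibility, histories can also be read backward, which squares the error.

Two further results build on this approach. Theorem 3.2 extends the upper bounds to dynamic counterfactuals. Theorem 3.3 gives exact identification from four periods when covariate variation is rich. None of the positive results uses the ordering of entry and continuation probabilities. They therefore also apply to state dependence in other first-order binary panels observed from their start.

Section 2 introduces the method with permanent heterogeneity. Section 3 states the main theorems, Section 4 applies them to policy, and Section 5 concludes. The appendices contain the remaining proofs.

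### 1.1 Related literature

First, work on inattention obtains identification from excluded shifters or demand asymmetries (Heiss et al., 2021; Abaluck and Adams-Prassl, 2021; Agarwal and Somaini, 2025). The model used here, including the comparison of entry with recertification, is due to Wang and Ahn (2025).

Second, separating state dependence from persistent unobservables is the problem of Heckman (1981). Chamberlain (1985) proposed using lagged covariates for it. Kasahara and Shimotsu (2009), Hu and Shum (2012) and Bunting (2022) obtain point identification under rank or injectivity conditions, with Hu and Shum allowing a Markov latent state. Torgovitsky (2019) and Khan, Ponomareva and Tamer (2023) derive identified sets under stationarity restrictions.

The closest rate results are those of Chernozhukov et al. (2013). They allow fixed effects correlated with the covariates, which I do not, but their time-varying shocks are independent of past outcomes given a permanent effect. De Paula and Tamer (2026) use repeated choices to recover responsiveness weights, also with a permanent type. I know of no earlier sharp rates under time-varying heterogeneity of unrestricted dimension.

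Third, several tools are borrowed. Davezies, D'Haultfœuille and Laage (2021) use polynomial approximation to bound average effects in panel logit models. Two of my lower bounds use the duality between approximation and moment matching, as in Lepski, Nemirovski and Spokoiny (1999), and another adapts the idea of a unitary dilation. The squared error parallels double robustness. Theorem 3.3 extends to dynamic, infinite-dimensional heterogeneity the four-observation theorem of Vandermeulen and Scott (2019) for linearly independent finite mixtures. Its proof uses the reflection positivity idea of Osterwalder and Schrader (1973).

## 2 Preliminary model

This section sets out notation for a general latent state $Q_t$ and then treats the case in which $Q_t$ is constant over time.

### 2.1 Model setup

A household is followed from its first month of eligibility. Its participation is $D_t\in\{0,1\}$, with $D_0=0$. The covariates are $W_t=(X_t,Z_t)$, where $X_t\in\mathcal X$ includes the benefit and $Z_t\in\{0,1\}$ marks a recertification month. The state $Q_t$ takes values in an arbitrary measurable space.

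**Attention stage.** A previous participant is attentive, $A_t=1$. A previous nonparticipant with $X_t=x$ is attentive with probability $a_x(Q_t)$.

**Choice stage.** Let $C_t$ indicate that the household would participate if attentive. For a previous participant with $W_t=(x,z)$, this has probability $c_{x,z}(Q_t)$. A previous nonparticipant bears the same hassle as at recertification, so its probability is $c_{x,1}(Q_t)$.

**Participation status.** Takeup is $D_t=A_tC_t$.

**Assumption 2.1.** The latent path is independent of the covariate path. Given both paths and all earlier decisions, $A_t$ and $C_t$ are independent, with the probabilities above.

There are four kinds of *transition function*, each with an origin $D_{t-1}$ and a destination $D_t$:

| Transition | Function | Origin | Destination |
|---|---|---|---|
| Enter | $e_x=a_xc_{x,1}$ | 0 | 1 |
| Stay out | $n_x=1-e_x$ | 0 | 0 |
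| Continue | $c_w$ | 1 | 1 |
| Leave | $l_w=1-c_w$ | 1 | 0 |

**Assumption 2.2.** For given $x^0,x^1\in\mathcal X$ and given $0<\underline\eta<\bar\eta\le1$, the functions
$$\varepsilon=e_{x^1}-e_{x^0},\qquad \chi=c_{x^1,0}-c_{x^0,0}$$
take values in $[\underline\eta,\bar\eta]$. Write $\kappa=\bar\eta/\underline\eta$.

The *$T$-period data* are the probabilities $\Pr(D_{1:T}=d\mid W_{1:T}=w)$ for all $d$ and all $w\in(\mathcal X\times\{0,1\})^T$. The set $\mathcal X$ may have only two points.

### 2.2 Identification

Fix $x\in\mathcal X$. The target is
$$\theta=E[c_{x,1}(Q_t)].$$
In a month with $W_t=(x,1)$, everyone faces the hassle, so $\theta$ is the share who would participate if attentive. Conditional on the covariate path, the share lost to inattention is
$$\Pr(A_t=0,\ C_t=1)=\theta-\Pr(D_t=1).$$
The left side does not depend on $Z_t$, because only previous nonparticipants can be inattentive. Thus $\theta$ is the one unknown in the decomposition of nonparticipation, in any month with $X_t=x$.

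A *word* is a finite list of functions of the state. Its *moment* is
$$m(f_1,\dots,f_h)=E\prod_{t=1}^h f_t(Q_t).$$
The probability of a takeup sequence is the moment of its word of transition functions. With $\ell=l_{x,1}$, the target satisfies $1-\theta=m(\ell)$. This is not a sequence probability, since $\ell$ has origin 1 and households start at 0.

Differences help because
$$e_x-e_{x'}=n_{x'}-n_x,\qquad c_w-c_{w'}=l_{w'}-l_w. \tag{2.1}$$
Call these *entry contrasts* and *continuation contrasts*. Their origins are 0 and 1 respectively, and by (2.1) each has both destinations.

A word of transition functions and contrasts is *feasible* if its first entry has origin 0 and the origin of each later entry is a destination of the preceding one. A quantity is *observed* if it is a linear combination of the $T$-period data with coefficients that do not depend on the model.

**Lemma 2.1.** *Under Assumption 2.1, the moment of a feasible word of length at most $T$ is observed.*

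*Proof.* Write each contrast in the form from (2.1) whose destination is the origin of the next entry. Use either form for a final contrast. Expanding the product gives a signed sum of sequence probabilities. ∎

Let $\varepsilon^{(j)}$ denote $j$ consecutive copies of $\varepsilon$. For $j\ge1$, the word $(\varepsilon^{(j)},\ell)$ is feasible. Its moment is, up to sign, a $j$-fold benefit difference of the probability of first entering in month $j$ and leaving at recertification in month $j+1$.

If $Q_t$ is permanent, this moment equals $E[\varepsilon^j\ell]$. Hence
$$E\big[\ell\,\{1-(1-\varepsilon/\bar\eta)^{T-1}\}\big]$$
is observed, which proves the following version of a familiar moment argument.

**Proposition 2.1.** *Under Assumptions 2.1 and 2.2 with a permanent state, the $T$-period data place $\theta$ in an interval of length $(1-1/\kappa)^{T-1}$.*

The argument requires every factor to be evaluated at the same state, so it fails when tastes move.

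## 3 Full model

**Assumption 3.1.** $(Q_t)$ is a stationary Markov chain with marginal law $\pi$.

Let $Pf(q)=E[f(Q_{t+1})\mid Q_t=q]$, a contraction on real $L^2(\pi)$. Inside operator products, functions act by multiplication, so
$$m(f_1,\dots,f_h)=\langle 1,Pf_1Pf_2\cdots Pf_hP1\rangle .$$
I consider two restrictions on the dynamics.

- **(NA) Nonnegative autocorrelation.** $\operatorname{Cov}(f(Q_t),f(Q_{t+1}))\ge0$ for all $f\in L^2(\pi)$. Equivalently, $\langle f,Pf\rangle\ge0$ for all $f$.
- **(TR) Time reversibility.** $(Q_t,Q_{t+1})$ and $(Q_{t+1},Q_t)$ have the same law. Equivalently, $P$ is self-adjoint.

Both hold for permanent heterogeneity, for Gaussian AR(1) processes with nonnegative coefficient, and for reversible continuous-time Markov processes sampled monthly. They continue to hold when such processes are combined independently or mixed across households. Condition (NA) also holds for any stationary chain that stays put with probability at least one half in every state.

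### 3.1 Identification

#### 3.1.1 Approximating the latent transition

Inserting $j\ge1$ copies of $\varepsilon$ between two entries of a word replaces one factor $P$ by $P(\varepsilon P)^j$. After an entry with destination 0, this insertion allows the next entry to have either origin. Copies of $\chi$ do the same after destination 1. A suitable combination of insertions leaves the moment almost unchanged.

**Lemma 3.1.** *Let Assumptions 2.2 and 3.1 hold, and let $N\ge1$. Put*
$$r_N=\frac{15\kappa}{N}\ \text{ under (NA)},\qquad r_N=\frac{2\kappa}{N}\ \text{ under (TR)},\qquad r_N=\frac{\kappa}{N^2}\ \text{ under both}.$$
*In each case there are numbers $b_1,\dots,b_{N-1}$, depending only on $N$ and $\bar\eta$, such that*
$$\hat P_0=\sum_{j=1}^{N-1}b_jP(\varepsilon P)^j,\qquad \hat P_1=\sum_{j=1}^{N-1}b_jP(\chi P)^j$$
*satisfy $\|P-\hat P_d\|\le r_N$ for $d=0,1$.*

The proof is in Appendix A.1. Write $R_d=P-\hat P_d$. Neither the coefficients nor the bound depends on the state space or on how fast the chain mixes.

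#### 3.1.2 Identification of $\theta$

Under (NA), take $N=T$. Then
$$\Big|\,1-\theta-\sum_jb_j\,m(\varepsilon^{(j)},\ell)\Big|=|\langle1,R_0\ell\rangle|\le r_T. \tag{3.1}$$

Under (TR), take $N=\lceil T/2\rceil$ and let $u=\hat P_01$, so that $1-u=R_01$. Self-adjointness gives
$$E[\ell u]=\sum_jb_j\,m(\varepsilon^{(j)},\ell),\qquad E[\ell u^2]=\sum_{i,j}b_ib_j\,m(\varepsilon^{(i)},\ell,\varepsilon^{(j)}).$$
These words are feasible and have length at most $2N-1\le T$. Both expectations are therefore observed, and
$$1-\theta-\big(2E[\ell u]-E[\ell u^2]\big)=E[\ell\,(R_01)^2]\in[0,r_N^2]. \tag{3.2}$$

For a class of models, let $\mathcal W_T$ be the supremum of $|\theta-\theta'|$ over pairs in the class with the same $T$-period data. Equations (3.1) and (3.2) prove the upper bounds in the main theorem.

**Theorem 3.1.** *Fix $0<\underline\eta<\bar\eta\le1$ with $\underline\eta<1/8$. Consider the models satisfying Assumptions 2.1, 2.2 and 3.1. There is $\underline C>0$, depending only on $(\underline\eta,\bar\eta)$, such that for every $T\ge1$:*

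| *Restriction* | *Worst-case width* |
|---|---|
| None | $\underline C\le\mathcal W_T\le1$ |
| (NA) | $\underline C\,T^{-1}\le\mathcal W_T\le30\kappa\,T^{-1}$ |
| (TR) | $\underline C\,T^{-2}\le\mathcal W_T\le16\kappa^2T^{-2}$ |
| (NA) and (TR) | $\underline C\,T^{-4}\le\mathcal W_T\le16\kappa^2T^{-4}$ |

*In the first row, one pair of four-state models works for all $T$.*

Appendix B proves the lower bounds by constructing models that agree on every takeup sequence under every covariate path. No other use of the data can improve these orders.

The upper bounds use much less information. They involve only the entry contrast and histories with a single recertification decision. For each $j$, it is enough to observe some calendar with recertification in month $j+1$.

#### 3.1.3 Identification of counterfactual moments

A policy can generate words that never occur in the data. For example, a reminder sent after an exit places $c_{x,1}$ directly after $l_w$. Applying Lemma 3.1 between all neighboring entries handles every such word.

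**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 3.1 hold. Let $m$ be the moment of any word of $h$ transition functions, feasible or not, and let $T\ge h+1$. In each case below there is an observed quantity $\hat m$ with*
$$|m-\hat m|\le C\cdot\begin{cases}\kappa h^2/T&\text{under (NA)},\\ \kappa^2h^4/T^2&\text{under (TR)},\\ \kappa^2h^6/T^4&\text{under both},\end{cases}$$
*where $C$ is an absolute constant.*

The word $(\ell)$ shows that the powers of $T$ cannot be improved. In the limit, the uniform lower bound in Assumption 2.2 can be dropped.

**Proposition 3.1.** *Consider models satisfying Assumptions 2.1 and 3.1, (NA) and (TR).*

*(a) Among those with $\varepsilon,\chi>0$ almost surely, an infinite panel determines the moments of all words of transition functions.*

*(b) Among those with $P$ injective, these moments determine the joint law of $\{e_x(Q_t),c_w(Q_t)\}_{t,x,w}$. They therefore determine the law of attention, $a_x=e_x/c_{x,1}$, on the event $c_{x,1}>0$.*

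Injectivity holds for permanent states and for Gaussian AR(1) states with positive coefficient. Appendices A.2 and A.3 prove these two results.

#### 3.1.4 Identification in short panels

The rates above describe the worst case. Richer covariate variation can give exact identification much sooner.

**Theorem 3.3.** *Let a model satisfy Assumptions 2.1 and 3.1, (NA) and (TR), and let its entry contrasts span a dense subspace of $L^2(\pi)$. Suppose that either*

*(i) its continuation contrasts also span a dense subspace, and $T=4$; or*

*(ii) one of its continuation contrasts is almost surely positive, and $T=5$.*

*Then every model that satisfies Assumptions 2.1 and 3.1, (NA) and (TR), and has the same $T$-period data, has the same moment for every word of transition functions, of every length.*

The proof is in Appendix A.4. The spanning conditions are imposed on only one of the two models. Its competitor may have any state space and need satisfy no rank condition.

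**Example 3.1.** The specification estimated by Wang and Ahn has a standard normal state and
$$a_x(q)=\Phi(x\gamma+\sigma_1q),\qquad c_{x,z}(q)=\Phi(x\beta+z\alpha+\sigma_2q).$$
Suppose that $\sigma_2\ne0$ and that $\{(x\gamma,x\beta):x\in\mathcal X\}$ has nonempty interior. Then the spanning conditions of case (i) hold, whether the state is permanent or a positive AR(1). If this specification reproduces the four-period data, every model with (NA) and (TR) that also does so gives the same decomposition of nonparticipation.

### 3.2 Estimation

The formulas (3.1) and (3.2) are linear in finitely many sequence probabilities. With discrete covariates, cell frequencies estimate them, and the known bias bound can be added to a confidence interval, as in Davezies et al. (2021). The coefficients grow rapidly with $N$, so the sample size will limit the usable order. I make no claim about optimal sampling rates.

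## 4 Policy counterfactuals

Wang and Ahn compare attention-boosting messages (ABM) with choice-nudging messages (CNM). Consider the following versions.

- Under ABM, a household that has just left receives a reminder, which it notices with independent probability $\nu$. Its entry probability becomes $(1-\nu)e_x+\nu c_{x,1}$.
- Under CNM, a share $\delta$ of would-be leavers stay. The continuation probability becomes $c_w+\delta l_w$.

The analogue of their indirect attention effect of CNM in month $t$ is
$$E\big[(D^{\rm CNM}_{t-1}-D_{t-1})\,(c_{x,1}-e_x)(Q_t)\big].$$
Summing over participation histories expresses this effect, and takeup under either policy, as a finite linear combination of moments. Theorems 3.2 and 3.3 give the following.

**Corollary 4.1.** *Fix a horizon. Under the assumptions of Theorem 3.2, the identified sets for takeup under ABM, takeup under CNM and the indirect attention effect have width $O(T^{-1})$ under (NA), $O(T^{-2})$ under (TR), and $O(T^{-4})$ under both. Under the assumptions of Theorem 3.3, they are single points.*

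Wang and Ahn's own versions impose a floor on attention and a cap on choice. These are nonlinear in $(e,c)$, and their takeup effects are identified whenever the joint law in Proposition 3.1(b) is.

That law also gives welfare, provided that choice utility is quasilinear in the benefit and the observed benefits cover a bounded interval containing all reservation benefits. The choice probability, as a function of the benefit, is then the distribution function of the reservation benefit at each state. This determines willingness to pay and, given a nonzero net fiscal cost, the marginal value of public funds.

## 5 Conclusion

Stationary Markov tastes alone do not allow inattention to be separated from active choice, however long the panel. Either nonnegative autocorrelation or time reversibility restores identification in the limit, without functional forms or completeness. Together they shrink the identified set at the exact worst-case rate $T^{-4}$.

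The results retain exogenous covariates, full attention among participants and equal hassle at signup and recertification. They also require month-to-month benefit variation, which an agency could supply by randomizing between two benefit levels.

## Appendix A. Mathematical appendix for the full model

### A.1 Proof of Lemma 3.1

Let $\xi$ be $\varepsilon$ if $d=0$ and $\chi$ if $d=1$. Put $K=\xi^{1/2}P\xi^{1/2}/\bar\eta$. This is a contraction. It is self-adjoint under (TR), and $\langle f,Kf\rangle\ge0$ under (NA).

Take a polynomial $\rho$ of degree at most $N$ with $\rho(0)=0$ and $\rho'(0)=1$. Define $b_j$ by $\rho(u)=u-\sum_{j\ge1}b_j\bar\eta^{\,j}u^{j+1}$. Then $\xi^{1/2}R_d\xi^{1/2}=\bar\eta\rho(K)$, so
$$\|R_d\|\le\kappa\|\rho(K)\|.$$
Let $\mathrm{Ch}_N$ be the Chebyshev polynomial, defined by $\mathrm{Ch}_N(\cos t)=\cos Nt$.

*Both conditions.* The spectrum of $K$ lies in $[0,1]$. Take $\rho(u)=\{1-\mathrm{Ch}_N(1-2u)\}/(2N^2)$, whose values there lie in $[0,N^{-2}]$.

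*(TR).* The spectrum lies in $[-1,1]$. Let $M\ge N/2$ be the largest odd integer not exceeding $N$. Take $\rho=\mathrm{Ch}_M/\mathrm{Ch}_M'(0)$, which is bounded there by $1/M$.

*(NA).* Let $v(u)=1-2u/5+u^2/5$. I claim that $\|v(K)\|\le1$. Put $H=(K+K^*)/2$, so $0\preceq H\preceq I$, and put $g=Kf$. Then
$$\langle f,Kg\rangle=2\langle Hf,g\rangle-\|g\|^2\le2\|Hf\|^2-\tfrac12\|g\|^2\le2\langle f,g\rangle-\tfrac12\|g\|^2.$$
Also $\|2g-Kg\|^2\le5\|g\|^2$, because $\langle g,Kg\rangle\ge0$. Hence
$$\|v(K)f\|^2=\|f\|^2-\tfrac25\langle f,2g-Kg\rangle+\tfrac1{25}\|2g-Kg\|^2\le\|f\|^2.$$
For $N\ge2$, take $M=\lfloor N/2\rfloor\ge N/3$ and $\rho=5(1-v^M)/(2M)$. Then $\|\rho(K)\|\le5/M\le15/N$. For $N=1$, take $\rho(u)=u$. ∎

### A.2 Proof of Theorem 3.2

Let $N=\lfloor T/(h+1)\rfloor$ and $r=r_N$. It suffices to obtain error $O(hr)$ in general and $O(h^2r^2)$ under (TR), with absolute constants. If $hr>1$, take $\hat m=0$. Assume $hr\le1$, so that $(1+r)^h\le3$.

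Consider expressions
$$\langle1,G_0f_1G_1\cdots f_hG_h1\rangle,$$
and call the operators $G_t$ the *gaps*. The moment $m$ has every gap equal to $P$. Let $d_t$ be the destination of $f_t$, with $d_0=0$. Define the *standard gaps* by $G_t=\hat P_{d_t}$ for $t<h$ and $G_h=P$.

With standard gaps, the expression expands into moments of feasible words. Its value $m_0$ is therefore observed. Every word used in this proof has length at most $h+(h+1)(N-1)\le T$.

By telescoping, $m-m_0$ is a sum of $h$ terms. Term $t\in\{0,\dots,h-1\}$ has $G_t=R_{d_t}$ and all other gaps in $\{P,\hat P_0,\hat P_1\}$. Each term is $O(r)$, which proves the first bound.

Now assume (TR). All gaps are self-adjoint, so each expression equals its mirror image. I approximate each of the $h$ terms by an observed quantity with error $O(hr^2)$.

*Step 1: three kinds of block.* For transition functions $f$ and $g$, consider:

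1. $fR_dg$, where $d$ is the destination of $f$ and the origin of $g$.
2. $fR_dg$, where $d$ is the origin of $f$ and the destination of $g$.
3. $(nR_0+eR_1-lR_0-cR_1)g$, where $n+e=l+c=1$.

Each block has norm at most $4r$. In an expression containing one, changing the other gaps within $\{P,\hat P_0,\hat P_1\}$ changes the value by $O(hr^2)$.

For kinds 1 and 3, make the other gaps standard. The result is observed. For kind 1, both $fPg$ and $f\hat P_dg$ give feasible words. For kind 3, the terms in $P$ cancel and leave $-(n\hat P_0+e\hat P_1-l\hat P_0-c\hat P_1)g$. Each of these terms gives feasible words, because the preceding standard gap inserts a contrast. For kind 2, pass to the mirror image, in which the block is of kind 1.

*Step 2: terms with $t\ge1$.* Such a term contains $fR_dg$, where $d$ is the destination of $f$. If $g$ has origin $d$, this is of kind 1. Suppose that $g$ has origin $1-d$.

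First let $f$ have origin $d$. If $g$ has destination $d$, the block is of kind 2. Otherwise write $g=1-(1-g)$, and write $1$ as the sum of two transition functions with origin $d$. This gives two blocks of kind 1 and one of kind 2.

Next let $f$ have origin $1-d$, and choose a block of kind 3 containing $fR_dg$. Of its other three terms, the two involving $R_{1-d}$ are of kind 1, and the remaining one was treated in the previous paragraph.

So $fR_dg$ is always a signed sum of at most six blocks from Step 1.

*Step 3: the term $t=0$.* This term begins with $R_0f_1$. If $f_1$ has origin 0, making the other gaps standard gives an observed quantity. If $f_1=l$, the mirror image ends in $lR_01=lP1-l\hat P_01$, and the same replacement works. If $f_1=c$, write $c=n+e-l$. Each replacement costs $O(hr^2)$.

Adding these approximations to $m_0$ gives $\hat m$. ∎

### A.3 Proof of Proposition 3.1

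(a) Use the first polynomial in A.1 with $\bar\eta=1$, and let $B=P^{1/2}\xi P^{1/2}$. Then $R_d=P^{1/2}\omega_N(B)P^{1/2}$, where $\omega_N(u)=\rho(u)/u$. Since
$$\omega_N(\sin^2t)=\frac{\sin^2Nt}{N^2\sin^2t},$$
we have $0\le\omega_N\le1$ on $[0,1]$ and $\omega_N\to0$ on $(0,1]$.

Thus $\omega_N(B)$ converges strongly to the projection onto $\ker B$. As $\xi>0$, this kernel equals $\ker P^{1/2}$. Hence $\hat P_d\to P$ strongly, with $\|\hat P_d\|\le1$, and the observed quantities $m_0$ of A.2 converge to $m$.

(b) Inserting copies of $1=n+e$ into a word replaces a gap by any positive power of $P$. The contractions $I-(I-P)^k$ are linear combinations of such powers. They converge strongly to $I$ when $P$ is injective. Hence all mixed moments are determined, including those with several factors at one date. Mixed moments determine the joint law of bounded variables. ∎

### A.4 Proof of Theorem 3.3 and Example 3.1

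Primes denote the competing model. In this proof, $\varepsilon$ and $\tilde\varepsilon$ range over all entry contrasts, and $\chi$ over all continuation contrasts.

Let $\mathcal K$ be the closure of the range of $P^{1/2}$. Define $B_f=P^{1/2}fP^{1/2}$, a self-adjoint operator on $\mathcal K$. Then
$$m(f_1,\dots,f_h)=\langle1,B_{f_1}\cdots B_{f_h}1\rangle.$$
The vectors $B_\varepsilon1$ span a dense subspace of $\mathcal K$. The words $(\varepsilon)$ and $(\varepsilon,\tilde\varepsilon)$ are feasible, so the inner products among $1$ and these vectors agree in the two models. There is therefore an isometry $\Lambda:\mathcal K\to\mathcal K'$ with $\Lambda1=1$ and $\Lambda B_\varepsilon1=B'_\varepsilon1$.

Call a word *matched* if $\Lambda^*B'_{f_1}\cdots B'_{f_k}\Lambda=B_{f_1}\cdots B_{f_k}$. If $(f)$ and $(f,f)$ are matched, then expanding $(B_f'\Lambda-\Lambda B_f)^*(B_f'\Lambda-\Lambda B_f)$ gives zero, so
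$$B'_f\Lambda=\Lambda B_f. \tag{A.1}$$

The words $(\varepsilon,f,\tilde\varepsilon)$ and $(\varepsilon,f,f,\tilde\varepsilon)$ are feasible for $f=n_x$ and for $f=\chi$. Hence (A.1) holds for these functions.

It follows that $\Lambda$ sends $B_\chi1$ and $B_\chi B_\varepsilon1$ to their primed counterparts. The first family spans a dense subspace in case (i). The second does in case (ii), because $B_\chi$ is self-adjoint and injective on $\mathcal K$ when $\chi>0$.

A feasible word may therefore be closed with $\chi$ in case (i), or with $(\chi,\tilde\varepsilon)$ in case (ii), in place of $\tilde\varepsilon$. This shows that $(c)$, $(c,c)$ and $(e)$ are matched, using at most $T$ periods. So (A.1) holds for every $c=c_w$, and $(1)=(n)+(e)$ is matched.

Finally, $(\varepsilon,e,l,\tilde\varepsilon)$ is feasible, so $(e,l)$ is matched. By bilinearity,
$$(1,1)=(e,l)+(n,1)+(1,c)-(n,c).$$
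The last three words are matched, by (A.1) for $n$ and $c$ and the fact that $(1)$ is matched. Thus (A.1) holds for $f=1$, and by linearity for every transition function. Since $\Lambda$ is an isometry fixing $1$, all moments agree. ∎

For Example 3.1, let $f\in L^2(\pi)$ be orthogonal to all entry contrasts. Then
$$\Psi(u,v)=E[f(Q)\Phi(u+\sigma_1Q)\Phi(v+\sigma_2Q)]$$
is constant on an open set. It is analytic, because $\Phi$ is entire and bounded on horizontal strips. So it is constant everywhere, and letting $v\to-\infty$ shows that it vanishes.

Letting $u\to\infty$ gives $E[f(Q)\Phi(v+\sigma_2Q)]=0$ for all $v$. Gaussian convolution is injective on finite signed measures, so $f=0$. The same argument with one factor covers continuation contrasts. ∎

## Appendix B. Mathematical appendix for the lower bounds

Choose $\eta\in(\underline\eta,\min\{\bar\eta,1/8\})$ and $s\in(0,1/8]$ with $\eta(1\pm2s)\in[\underline\eta,\bar\eta]$. Given a stationary chain and functions with $|\varphi-1|\le2s$ and $|g|\le4/3$, set
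$$e_x=\eta\big(1+\mathbb 1\{x=x^1\}\big)\varphi,\qquad c_{x,z}=\big(\tfrac12+\eta\mathbb 1\{x=x^1\}\big)\varphi+\tfrac18g.$$
Then $0<e_x<c_{x,z}<1$, so $a_x=e_x/c_{x,1}$ is a probability. Assumption 2.2 holds with $\varepsilon=\chi=\eta\varphi$. Two such models with the same $E\varphi$ satisfy $\theta-\theta'=(Eg-E'g')/8$.

Every transition function has the form
$$f=k_0+k_1\varphi+k_2g,\qquad k_2=0\text{ if its origin is }0,\qquad k_0=0\text{ if its destination is }1. \tag{B.1}$$

### B.1 The two reversible classes

Fix $\lambda\in[-1,1]$ and $\sigma\in\{-1,1\}$. Let $y_1,y_2$ be independent symmetric Markov chains on $\{-1,1\}$, each with autocorrelation $\lambda$. Put $Y=y_1+y_2$ and $V=y_1y_2$. Then
$$PY=\lambda Y,\quad PV=\lambda^2V,\quad Y^2=2+2V,\quad YV=Y,\quad V^2=1.$$
Take $\varphi=1+sY$ and $g=\sigma g_\lambda$, where $g_\lambda=V-s\lambda Y+2s^2\lambda^2$. Thus $E\varphi=1$ and $Eg=2\sigma s^2\lambda^2$.

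**Lemma B.1.** *For each $T$-period sequence, the difference between its probabilities at $\sigma=1$ and $\sigma=-1$ lies in $\operatorname{span}\{\lambda^3,\dots,\lambda^{4T}\}$.*

*Proof.* Let $f_1,\dots,f_T$ be the transition functions of the sequence. Set $u_0=1$ and $u_t=P(f_tu_{t-1})$. By reversibility, the probability is $Eu_T$. It is a polynomial in $\lambda$ of degree at most $4T$.

Each $u_t$ has the form $u=\alpha+\lambda\beta Y+\lambda^2\gamma V$, where $\alpha,\beta,\gamma$ are polynomials in $\lambda$. Direct multiplication gives
$$g_\lambda(1+s\lambda Y)=(1-2s^2\lambda^2)V+2s^3\lambda^3Y.$$
So if $\beta\equiv s\alpha\pmod\lambda$, then $P(g_\lambda u)\equiv\lambda^2(\gamma+\alpha V)\pmod{\lambda^3}$.

Whenever $\beta\equiv s\alpha\pmod\lambda$ or $k_2=0$, the next coefficients therefore satisfy
$$\begin{aligned}\alpha^+&\equiv(k_0+k_1)\alpha+2sk_1\lambda\beta+k_2\sigma\lambda^2\gamma&&\pmod{\lambda^3},\\ \beta^+&\equiv sk_1\alpha+(k_0+k_1)\lambda\beta&&\pmod{\lambda^2},\\ \gamma^+&\equiv k_2\sigma\alpha&&\pmod{\lambda}.\end{aligned}$$
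A step with destination 1 has $k_0=0$, and so yields $\beta^+\equiv s\alpha^+\pmod\lambda$. By (B.1), every step with $k_2\ne0$ follows such a step. The recursion is thus valid throughout.

By induction, $\alpha\bmod\lambda^3$, $\beta\bmod\lambda^2$ and $\sigma\gamma\bmod\lambda$ do not depend on $\sigma$. Since $Eu=\alpha$, the claim follows. ∎

Let $J$ be $[0,1]$ or $[-1,1]$. Let $\delta_J$ be the uniform distance on $J$ from $\lambda^2$ to $\operatorname{span}\{\lambda^3,\dots,\lambda^{4T}\}$.

I use two classical inequalities (Borwein and Erdélyi, 1995, Section 5.1). Markov's inequality states that $\|p'\|_\infty\le2k^2\|p\|_\infty$ on $[0,1]$ for polynomials of degree at most $k$. Bernstein's states that $\|p'\|_\infty\le k\|p\|_\infty$ for trigonometric polynomials of degree at most $k$.

Every residual $p$ in our approximation problem has $p''(0)=2$. Apply Markov's inequality twice to $p$, and Bernstein's twice to $t\mapsto p(\sin t)$. This gives
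$$\delta_{[0,1]}\ge\frac1{2(4T)^4},\qquad\delta_{[-1,1]}\ge\frac2{(4T)^2}.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $J$ with total variation one, $\int\lambda^2d\mu=\delta_J$, and $\int\lambda^jd\mu=0$ for $3\le j\le4T$.

Give each household a permanent $\lambda$ drawn from $|\mu|$, and let its state be $(\lambda,y_1,y_2)$. In one model set $\sigma=(d\mu/d|\mu|)(\lambda)$. In the other, reverse this sign. Lemma B.1 shows that the two models have the same $T$-period data. Their values of $\theta$ differ by $s^2\delta_J/2$.

Both models satisfy (TR). Given $\lambda$, the eigenvalues of $P$ are $1,\lambda,\lambda,\lambda^2$, so (NA) also holds when $J=[0,1]$. This proves the last two lower bounds in Theorem 3.1. ∎

### B.2 Unrestricted dynamics

Consider a chain with three *marked* states $1,2,3$ and any number of others. Take $\varphi=1+s\mathbb 1_{\{1\}}$ and $g=\mathbb 1_{\{2\}}-\mathbb 1_{\{3\}}$. For parameters $\lambda,\Delta$ and marked states $q,q'$, define
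$$\bar p_1(q,q')=\tfrac{1-\lambda}4+\lambda\mathbb 1\{q=q'\},\qquad\bar p_j(q,q')=\tfrac14\quad(j\ge2),$$
$$\delta_1(q)=-\tfrac{4\Delta}s\mathbb 1\{q=1\},\qquad\delta_{j+1}(q)=4\Delta\,\bar p_j(q,1)\quad(j\ge1).$$

**Lemma B.2.** *Suppose that the stationary law and the $j$-step transition probabilities satisfy, on marked states,*
$$\pi(q)=\tfrac14+\tfrac12\Delta g(q),\qquad p_j(q,q')=\bar p_j(q,q')+\tfrac12\delta_j(q)g(q')\quad(1\le j\le T). \tag{B.2}$$
*Then the $T$-period data depend on the chain only through $\lambda$. Moreover, $E\varphi=1+s/4$ and $Eg=\Delta$.*

*Proof.* The two expectations are immediate. Fix the transition functions $f_1,\dots,f_T$ of a sequence. Let $v_t$ be the constant value of $f_t$ on unmarked states. Write $v_{i:t}=v_i\cdots v_t$, with empty products equal to one. For marked $q$, put
$$U_t(q)=E\Big[\mathbb 1\{Q_t=q\}\prod_{i<t}f_i(Q_i)\Big],\qquad J_t(q)=(f_t(q)-v_t)U_t(q).$$
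Telescoping the product gives
$$m(f_1,\dots,f_t)=v_{1:t}+\sum_{i\le t}v_{i+1:t}\sum_qJ_i(q),$$
$$U_{t+1}(q')=v_{1:t}\pi(q')+\sum_{i\le t}v_{i+1:t}\sum_qJ_i(q)\,p_{t+1-i}(q,q').$$
It suffices to show that each $J_t$ depends only on $\lambda$. This holds for $J_1$, which by (B.1) is supported on state 1.

By (B.2), $U_{t+1}(q')$ is a function of $(\lambda,J_1,\dots,J_t)$ plus $g(q')\Xi_t/2$, where
$$\Xi_t=v_{1:t}\Delta+\sum_{i\le t}v_{i+1:t}\sum_qJ_i(q)\,\delta_{t+1-i}(q)=4\Delta\Big(v_tU_t(1)-\frac{J_t(1)}s\Big).$$
If $f_t$ has destination 1, then (B.1) gives $f_t(1)-v_t=sv_t$, so $\Xi_t=0$. If $f_t$ has destination 0, then $f_{t+1}-v_{t+1}$ is supported on state 1, where $g=0$. In either case $\Xi_t$ does not affect $J_{t+1}$, and induction finishes the proof. ∎

Now take four states and $\lambda=0$. Set $\delta_1(4)=4\Delta(1+1/s)$, and define
$$p_1(q,q')=\tfrac14+\tfrac12\delta_1(q)g(q')$$
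for all four states. This is a transition matrix when $0\le\Delta\le s/16$. Every row of its square equals $\frac14+\frac12\Delta g$, so (B.2) holds for every $T$.

The choices $\Delta=0$ and $\Delta=s/16$ give identical data at all panel lengths. Their values of $\theta$ differ by $s/128$. This proves the first lower bound. ∎

### B.3 Nonnegative autocorrelation

It remains to realize (B.2) under (NA), with $\Delta$ of order $1/T$. Since $\mathcal W_T$ is nonincreasing in $T$, assume $T\ge2$. Put $\tau=1/2000$ and $\lambda=\tau/(2T)$.

**Lemma B.3.** *Let $\pi$ be a law on $\{1,2,3,4\}$ with all masses at least $1/8$ and $\pi(4)=1/4$. Let $L$ be its space of mean-zero functions. Let $E_1,E_2$ be operators on $L$ of norm at most $1/12$. Then state 4 can be split into finitely many states so as to obtain a stationary chain satisfying (NA) and*
$$\langle u,Pv\rangle=\lambda\langle u,(I+E_1)v\rangle,\qquad\langle u,P^2v\rangle=\lambda^2\langle u,E_2v\rangle,\qquad\langle u,P^jv\rangle=0\quad(3\le j\le T)$$
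*for all $u,v\in L$, extended as constants over the new states.*

*Proof.* Take an orthonormal basis $v_1,v_2,v_3$ of $L$, and write $E_k(\alpha,\beta)=\langle v_\alpha,E_kv_\beta\rangle$. Replace state 4 by the outcomes of the following experiment, with total mass $1/4$. Draw independently:

- a pair $(\alpha,\beta)$, uniform on $\{1,2,3\}^2$;
- an integer $G$, equal to 0 with probability $1/2$ and otherwise uniform on $\{1,\dots,T\}$;
- a fair sign $\sigma$;
- a position $i$, uniform on $\{0,\dots,4T-1\}$.

Then draw a sign $\sigma'$ with conditional mean $-12E_1(\alpha,\beta)$ if $G=0$, and $12E_2(\alpha,\beta)$ otherwise. With $\iota_\alpha$ the unit vectors of $\mathbb R^3$, define $\psi=(\psi_1,\psi_2,\psi_3)$ by
$$\psi=\sqrt{24}\,(-1)^i\sigma\cdot\begin{cases}\iota_\alpha&0\le i<T,\\ \sigma'\iota_\beta&T+G\le i<2T+G.\end{cases}$$
Set $\psi=0$ at all other positions and on the marked states.

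Let $U$ be composition with the map that advances $i$ by one modulo $4T$ and fixes the marked states. It is an orthogonal Markov operator.

For $0\le j\le T$, a shift by $j$ keeps $T-j$ positions within each of the two intervals. It moves $(j-G)_+$ positions from the first interval to the second, and none from the second to the first. Since $\sum_{G=1}^T(j-G)_+=\binom j2$, averaging gives
$$\big[\langle\psi_\alpha,(-U)^j\psi_\beta\rangle\big]_{\alpha,\beta}=I-\frac jT(I+E_1)+\binom j2\frac{E_2}{T^2}. \tag{B.3}$$
In particular, the $\psi_\alpha$ are orthonormal. The fair sign makes them orthogonal to $1$ and to $L$.

Let $F$ be the operator whose kernel with respect to the refined law is
$$\sum_\alpha(v_\alpha-\psi_\alpha)(q)\,(v_\alpha-\psi_\alpha)(q').$$
Then $O=I-F$ is a self-adjoint orthogonal map that fixes $1$ and exchanges each $v_\alpha$ with $\psi_\alpha$. With $\Pi$ the projection onto constants, define
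$$P=(1-\tau)\Pi+\frac\tau2\,O(I+U)O.$$
Then $P1=P^*1=1$, and $\langle f,Pf\rangle\ge0$ for all $f$.

To see that $P$ has nonnegative entries, note that $\sum_\alpha v_\alpha^2\le7$ and $\sum_\alpha\psi_\alpha^2\le24$ pointwise. So the kernel of $F$ is bounded by 60, and that of $OUO-U=-FU-UF+FUF$ is bounded by 3720. Hence $P-\frac\tau2(I+U)$ has kernel at least $1-\tau-1860\tau>0$. Thus $P$ is a Markov operator that preserves the refined law and satisfies (NA).

Finally,
$$\langle v_\alpha,P^jv_\beta\rangle=(\tau/2)^j\langle\psi_\alpha,(I+U)^j\psi_\beta\rangle.$$
The last inner product is $(-1)^j$ times the $j$th forward difference of (B.3) at zero. As a matrix, it equals $(I+E_1)/T$ for $j=1$, $E_2/T^2$ for $j=2$, and zero for $3\le j\le T$. ∎

To apply the lemma, define $\pi$ and $p_j$ on marked states by (B.2), and put $M_j(q,q')=p_j(q,q')-\pi(q')$. Extend $M_j$ uniquely to a $4\times4$ matrix with zero row sums and zero $\pi$-weighted column sums. It then acts on $L$. From (B.2),
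$$M_1=\lambda I+O(\Delta/s),\qquad M_2=O(\Delta\lambda),\qquad M_j=0\quad(j\ge3)$$
as operators on $L$, with absolute constants.

Take $\Delta=\zeta\lambda$, where $\zeta>0$ is small and depends only on $s$. Then $E_1=M_1/\lambda-I$ and $E_2=M_2/\lambda^2$ have norm at most $1/12$. Lemma B.3 gives a chain satisfying (NA). Evaluating its conclusion at centered indicators of marked states shows that this chain satisfies (B.2). The same construction works for $\Delta=0$.

By Lemma B.2, the two models have the same $T$-period data. Their values of $\theta$ differ by $\zeta\tau/(16T)$. This proves the remaining lower bound and completes the proof of Theorem 3.1. ∎
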